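# OPTIMAL REPLICATION IN STOCHASTIC KRIGING AND ITS DEPENDENCE ON SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how an exactly optimal stochastic kriging (SK) experiment divides a budget $B$ between design points and replications. The number of points, their locations, and the integer replication counts are chosen jointly to maximize the information gain. For a Matérn kernel of any smoothness $\nu$, in any dimension $d$, optimal designs have order $B$ distinct points and spend almost the whole budget at points with boundedly many replications. Any fixed set-up cost per point lowers the number of points to order $B^{d/(\nu+d)}$. For the squared exponential kernel with a set-up cost, the order is $(\log B/\log\log B)^d$. In one dimension, with constant or polynomial variance, this remains true even when new points are free.

## 1 INTRODUCTION

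A stochastic simulation model that is slow to run is commonly replaced by a metamodel fitted to a limited number of runs. Stochastic kriging (Ankenman et al. 2010) is a standard choice when the simulation variance changes across the input space. In planning the experiment, one must decide whether each run should explore a new input or replicate an old one.

This question has been approached from two sides. One line of work concerns design methods. Ankenman et al. (2010) allocated replications among given points, and Wang and Haaland (2019) derived design principles from error bounds. Binois et al. (2019) showed that the best next run in a sequential design can be a replicate. Binois and Larson (2025) developed replication rules that account for set-up costs. Exact optimality results are available in special cases, notably the exponential kernel on an interval (Baldi Antognini and Zagoraiou 2010).

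The other line concerns the information gain, which is the criterion of maximum entropy sampling (Shewry and Wynn 1987). Its largest value was bounded by Srinivas et al. (2010) and Vakili et al. (2021). Zhang and Chen (2021) extended such bounds to replicated, heteroscedastic experiments. For Matérn kernels, their condition for information consistency of SK with $k$ design points is a budget of order $k^b$ with $b<(2\nu+d)/d$. They therefore recommended, as did Wang and Chen (2018), a "dense and shallow" design with many points and few replications.

A sufficient condition for consistency does not identify the best allocation. Neither does the leading term of the information gain, since designs with very different numbers of points attain it. To our knowledge, the number of distinct points in an exactly optimal design has not been determined for these kernel families. We obtain the following orders, where $J=\log B/\log\log B$.

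| Kernel | No set-up cost | Fixed positive set-up cost |
|---|---|---|
| Matérn | $k\asymp B$, for all $\nu,d$ | $k\asymp B^{d/(\nu+d)}$, for all $\nu,d$ |
| Squared exponential | $k\asymp J$, for $d=1$ | $k\asymp J^d$, for all $d$ |

Thus optimality forces a dense and shallow design for Matérn kernels when new points are free. With a set-up cost, the optimal exponent is $b=(\nu+d)/d$, midway between $1$ and the consistency bound of Zhang and Chen (2021). For the squared exponential kernel, optimal designs are sparse and deep, and they are not information consistent.

Several ideas in the proofs are borrowed. Lemma 5 is a local, approximate analogue of the equivalence theorem of Kiefer and Wolfowitz (1960). It uses rounding in the manner of Beck and Fiala (1981), and it corrects moments by moving points, as in equal-weight quadrature (Seymour and Zaslavsky 1984). Descent through scales has been used to prove equidistribution for Coulomb systems (Rota Nodari and Serfaty 2015). Bounding a support by counting zeros of an analytic function is familiar from channel capacity (Smith 1971; Dytso et al. 2020).

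Section 2 states the design problem, Section 3 proves the results, and Section 4 concludes.

## 2 A BRIEF REVIEW ON EXPERIMENT DESIGN FOR STOCHASTIC KRIGING

A run at $x\in\mathcal X=[0,1]^d$ returns $f_0(x)$ plus an independent $\mathcal N(0,V(x))$ error. SK gives $f_0$ a zero-mean Gaussian process prior with kernel $K$. Both $K$ and $V$ are taken as known.

A design consists of distinct points $x_1,\dots,x_k\in\mathcal X$ and integers $n_i\ge1$. Given a fixed set-up cost $c\ge0$, it is *feasible* if $\sum_i(n_i+c)\le B$. It is *optimal* if, among feasible designs, it maximizes
$$F=\log\big|I_k+\Sigma_{\varepsilon}^{-1}\Sigma_{f}\big|,\qquad \Sigma_f=(K(x_i,x_j))_{i,j},\qquad \Sigma_\varepsilon=\operatorname{diag}(V(x_i)/n_i).\tag{1}$$
This is twice the mutual information between $f_0$ and the outputs, and it is the regret term of Zhang and Chen (2021). Optimal designs exist by compactness.

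We identify a design with the measure $\xi=\sum_in_i\delta_{x_i}$. For any finite measure $\xi\ge0$, let $\mathcal H_\xi$ be the reproducing kernel Hilbert space (RKHS) with norm
$$\|f\|_\xi^2=\|f\|_K^2+\int f^2/V\,d\xi .$$
For a design, its kernel $C_\xi$ is the SK posterior covariance. Put
$$\phi_x=C_\xi(\cdot,x)/\sqrt{V(x)},\qquad u_\xi(x)=\|\phi_x\|_\xi^2=C_\xi(x,x)/V(x).$$
For a finite signed measure $\eta$, the operator $E_\eta=\int\phi_x\otimes\phi_x\,d\eta(x)$ on $\mathcal H_\xi$ has quadratic form $\int f^2/V\,d\eta$ and trace $\int u_\xi\,d\eta$. The criterion (1) extends to measures as a Fredholm determinant, and
$$F(\xi+\eta)-F(\xi)=\log\det(I+E_\eta),\qquad u_{\xi+\eta}(x)=\langle\phi_x,(I+E_\eta)^{-1}\phi_x\rangle_\xi.\tag{2}$$
Define
$$T(\eta,\zeta)=\operatorname{tr}(E_\eta E_\zeta)=\iint\frac{C_\xi(x,y)^2}{V(x)V(y)}\,d\eta(x)\,d\zeta(y).$$
Elementary bounds on $\log(1+z)$ give
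$$\int u_\xi\,d\eta-T(\eta,\eta)\ \le\ F(\xi+\eta)-F(\xi)\ \le\ \int u_\xi\,d\eta,\tag{3}$$
where the left inequality requires $T(\eta,\eta)\le1/4$.

Below, $|\eta|$ is total variation, $\|\cdot\|_t$ is the norm of the Sobolev space $H^t(\mathbb R^d)$, and $U(y,r)$ is an open ball. The space of polynomials of degree at most $N$ is $\mathcal P_N$. Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ never depend on $B$ or on the design, and $B$ is taken sufficiently large.

## 3 MAIN RESULTS

We begin with Matérn kernels.

**Assumption 1** The kernel $K$ has spectral density proportional to $(a^2+|\omega|^2)^{-s}$, where $s=\nu+d/2$ and $a,\nu>0$. The function $V$ extends to a smooth, bounded function on $\mathbb R^d$ that is bounded away from zero and has bounded derivatives of all orders.

Let $p$ be the probability density on $\mathcal X$ proportional to $V^{-d/(2\nu)}$, and put
$$h=B^{-1/(2s)},\qquad w=h^{2\nu}=(Bh^d)^{-1}.$$
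Absorb the amplitude of $K$ into $V$, dilate space by $1/h$, and multiply squared norms by $w$. This leaves $F$ unchanged. In the new units:

- The design space is $\Omega=[0,1/h]^d$, and each run is an atom of mass $w$.
- The prior norm is $\|f\|_K^2=\langle(a^2h^2-\Delta)^sf,f\rangle$, and $|\partial^\beta K(z)|\lesssim h^{-2\nu}|z|^{-|\beta|}$.
- The dilated functions, still written $V$ and $p$, have derivatives $O(h)$.
- Every feasible design satisfies $|\xi|\le h^{-d}=\int_\Omega p$.

Lemmas 1–6 use these units. We write $h^+$ for a quantity bounded by a constant times some positive power of $h$, and $O(h^\infty)$ for one that is $O(h^n)$ for every $n$. Set $\alpha=\min(\nu,1)/2$.

**Lemma 1** For every cube $Q$ of side $t$, there is a polynomial $P_f$ of degree at most $\nu$, linear in $f$, with $\sup_Q|f-P_f|\lesssim t^\nu\|f\|_K$. Moreover,
$$\sup_Q|f|+t^\alpha[f]_{C^\alpha(Q)}\lesssim t^\nu\|f\|_K+t^{-d/2}\|f\|_{L^2(Q)}.\tag{4}$$
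If $z\ge0$ and a signed measure $\eta$ on $Q$ annihilates polynomials of degree at most $\nu+z$, then
$$\|\eta\|_{-s-z}\lesssim t^{\nu+z}|\eta|.\tag{5}$$

*Proof.* Split $f$ at frequency $1/t$. Let $P_f$ be the Taylor polynomial of degree $\lfloor\nu\rfloor$ of the low-frequency part at the center of $Q$. The Cauchy–Schwarz inequality gives
$$\sup_Q|f-P_f|+t^\alpha[f-P_f]_{C^\alpha(Q)}\lesssim\int\min\{|t\omega|^{\lfloor\nu\rfloor+1},|t\omega|^\alpha\}\,|\hat f|\lesssim t^\nu\Big(\int|\omega|^{2s}|\hat f|^2\Big)^{1/2}.$$
Equivalence of norms on polynomials yields (4). The same estimate with $s+z$ in place of $s$ yields (5) by duality. □

For a constant $m\asymp1$, let $C^m$ be the stationary kernel with Fourier transform $[(a^2h^2+|\omega|^2)^s+m]^{-1}$.

**Lemma 2** Let $R=h^{-r}$ with $0<r<1$ fixed. Suppose that $|\int f^2/V\,d\xi-m\int f^2|\le h^+\|f\|_s^2$ for all $f$ supported in $U(y,2R)$. Then, as positive definite kernels on $U(y,R)$,
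$$(1-h^+)C^m\preceq C_\xi\preceq(1+h^+)C^m .$$

*Proof.* Let $0\le\chi\le1$ be a smooth cutoff at scale $R$, equal to one on $U(y,R)$ and supported in $U(y,2R)$. We claim that
$$\|\chi f\|_K^2\le(1+h^+)\|f\|_K^2+h^+\|\chi f\|_0^2.\tag{6}$$
Put $\lambda(\omega)=(a^2h^2+|\omega|^2)^{s/2}$ and $t=R^{-1/2}$. Frequencies $|\omega|<t$ contribute $O(t^{2s})\|\chi f\|_0^2$ to the left side.

For $|\omega|\ge t$, the quantity $|\lambda(\omega)/\lambda(\omega')-1|$ is $O(|\omega-\omega'|/t)$ when $|\omega-\omega'|\le t/2$. It is always $O(h^{-s}(1+|\omega-\omega'|)^s)$. Since $\hat\chi$ decays rapidly beyond $1/R$, Young's inequality shows that, on these frequencies, $\lambda(D)(\chi f)$ differs from $\chi\lambda(D)f$ by $O(R^{-1/2})\|f\|_K$ in $L^2$. This proves (6).

Let $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$ be the RKHS norms of $C_\xi$ and $C^m$, in either order. On functions supported in $U(y,2R)$, both are equivalent to $\|\cdot\|_s$ and their ratio is $1+O(h^+)$. Hence (6) and $\chi^2\le1$ give $\|\chi f\|_{(1)}\le(1+h^+)\|f\|_{(2)}$. As $\chi f=f$ on $U(y,R)$, the claim follows by duality. □

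From now on, $\xi$ is an optimal design, $u=u_\xi$, and $G=(1-\Delta)^{-s}$. We first describe $\xi$ at unit scale.

**Lemma 3** There are a constant $\kappa\in(0,\nu)$ and a set of *good* points, whose complement in $\Omega$ has volume $h^{-d}h^+$, with the following properties. For good $y_0$, put $U=U(y_0,1)$ and $\bar p=p(y_0)$. Then $U\subset\Omega$, and:

1. $|\int f\,d\xi-\bar p\int f|\lesssim h^\kappa\|f\|_s$ for all $f$ supported in $U$.
2. $u\asymp1$ on $U$, and there is $\tau\asymp1$ such that all signed measures $\eta,\zeta$ on $U$ satisfy
$$\Big|T(\eta,\zeta)-\tau\int G\eta\,d\zeta\Big|\lesssim\big(h^\kappa\|\eta\|_{-s}+\|\eta\|_{-s-\alpha}\big)\|\zeta\|_{-s}.\tag{7}$$

*Proof.* Put $R=h^{-1/2}$. Let $\xi_1$ have density $p$ on $\Omega$. Obtain $\xi_0$ by adding a large constant density $L$ on the part of $\Omega$ within $3R$ of its boundary.

We have $C^m(0)=c_*m^{-\nu/s}+O(h)$ for a constant $c_*$. The choice of $p$ makes $u_*=c_*(p/V)^{-\nu/s}/V$ constant. By Lemma 2, $u_{\xi_0}\le u_{\xi_1}\le u_*+h^+$ at distance greater than $2R$ from the boundary. Likewise, $u_{\xi_0}\ge u_*-h^+$ at distance greater than $5R$. Within $2R$ of the boundary, (4) with $t=L^{-1/(2s)}$ gives $u_{\xi_0}\lesssim L^{-\nu/s}$, and we fix $L$ so that this bound is below $u_*$. Since $|\xi|\le|\xi_1|$,
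$$\int u_{\xi_0}\,d(\xi-\xi_0)\le h^{-d}h^+.\tag{8}$$

Next, tile $\Omega$ by equal cubes $Q$ of side in $[1/2,1]$. Subdivide them into cubes $Q'$ of side $t\asymp w^{1/(2d)}$, and place $\lfloor\xi_1(Q')/w-c\rfloor$ runs at the center of each $Q'$. This design $\xi'$ is feasible, and
$$\|f\|_{L^2(Q)}\lesssim\|f\|_{\xi'}+t^\alpha[f]_{C^\alpha(Q)}.$$
By (4), $u_{\xi'}$ is therefore bounded in $C^\alpha(Q)$. Also by (4), $u_{\xi_1}\lesssim1$ on $\Omega$. Two applications of the upper bound in (3) give
$$F(\xi_0)\le F(\xi_1)+h^{-d}h^+\le F(\xi')+h^{-d}h^+\le F(\xi)+h^{-d}h^+ .$$
Let $E=E_{\xi-\xi_0}$ on $\mathcal H_{\xi_0}$. By (2) and (8), there is $e\in(0,1/4)$ with
$$\operatorname{tr}\big(E-\log(I+E)\big)\lesssim h^{-d+4e}.$$

Put $R'=h^{-e/d}$. Call $y\in\Omega$ *bad* if $|\langle Ef,f\rangle_{\xi_0}|>h^e\|f\|_s^2$ for some $f$ supported in $U(y,2R')$. Take a maximal $5R'$-separated family of $n$ bad points, with witnesses $f_i$. At least half of the numbers $\langle Ef_i,f_i\rangle_{\xi_0}$ have the same sign.

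The form of $E$ has no cross terms between the $f_i$. Also $\|\sum z_if_i\|_{\xi_0}^2\lesssim\sum z_i^2\|f_i\|_s^2$, because the kernel of $(1-\Delta)^s$ is integrable away from the origin. By the min–max principle, $E$ has at least $n/2$ eigenvalues of modulus $\gtrsim h^e$. Hence $n\lesssim h^{-d+2e}$, and the bad set has volume $O(h^{-d+e})$.

Call $y_0$ good if it is not bad and lies farther than $5R$ from the boundary. Polarization, applied to $f$ and a cutoff of $V$, gives Part 1. Lemma 2 applies with $m=\bar p/V(y_0)$. It gives $u\asymp1$ on $U$, and by the Schur product theorem $C_\xi^2$ lies between $(1\pm h^+)(C^m)^2$ there. Multiplication by $V(y_0)/V$ changes a measure on $U$ by a relative error $O(h)$ in $H^{-s}$.

Finally, the Fourier transform of $(C^m)^2$ is a convolution square. Splitting the convolution according to whether the smaller frequency exceeds $|\omega|^{1/2}$ shows that it equals
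$$2C^m(0)(1+|\omega|^2)^{-s}\big(1+O((1+|\omega|)^{-\alpha})\big).$$
This gives (7) with $\tau=2C^m(0)/V(y_0)^2$. □

Fix a good point $y_0$. We shall show that near $y_0$ the runs remain evenly spread down to the scale
$$\rho_*=w^{1/d}\quad(c=0),\qquad \rho_*=w^{1/(2s+d)}\quad(c>0).$$
Put $\gamma_0=\kappa/(2\nu+2d)$ and $\rho_0=h^{\gamma_0}$, so that $\rho_0/\rho_*\to\infty$. Choose $\gamma\in(0,\gamma_0/2)$ so small that
$$(h^\kappa+h^{\alpha\gamma_0/2})h^{-\gamma(\nu+d)}\lesssim h^\gamma .$$
For $\rho\in[\rho_*,\rho_0]$, write $\ell=\rho h^{-\gamma}$ and $\theta=(\rho_*/\rho)^{d/2}$. Then
$$w\le\theta^2\rho^d,\qquad\text{and}\qquad w\le\theta^2\rho^{2s+d}\ \text{ if }c>0.\tag{9}$$
Large constants $N,M,\Lambda,A$ will be chosen in that order.

**Definition 1** The design is *$\rho$-flat* on a set if every cube $Q$ of side $\rho/M$ in that set satisfies $4^{-d}\le\xi(Q)/(\bar p\operatorname{vol}Q)\le4^d$.

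The next lemma linearizes the dependence of $u$ on nearby runs. The idea is to empty a ball while preserving its low-order moments.

**Lemma 4** Suppose that $\xi$ is $\rho$-flat on $U(y,2\ell)\subset U$. Then on $U(y,\ell/2)$,
$$u=S-\tau G\xi+r,\qquad|\partial^\beta S|\lesssim h^{-C}\ell^{-|\beta|},\qquad\Big|\int r\,d\zeta\Big|\lesssim h^\gamma\rho^{\nu+d}\|\zeta\|_{-s}.\tag{10}$$
Here $C$ depends only on $\nu$ and $d$, and $\zeta$ is any signed measure on $U(y,\ell/2)$. If $N$ is large enough, then on the cube of side $6\rho$ centered at $y$, the function $u$ is uniformly within $O(\rho^{2s})$ of a member of $\mathcal P_N$.

*Proof.* Let $\xi^\circ$ be the restriction of $\xi$ to $U(y,\ell)$. Choose a signed measure $\sigma$ on the annulus $\ell<|x-y|<2\ell$ that has the same moments as $\xi^\circ$ up to degree $\nu+1$ and satisfies $|\sigma|\lesssim|\xi^\circ|\lesssim\ell^d$. For $\eta=\xi^\circ-\sigma$, (5) gives
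$$\|\eta\|_{-s}\lesssim\ell^{\nu+d},\qquad\|\eta\|_{-s-\alpha}\lesssim\ell^{\nu+d+\alpha}.$$
In particular $\|E_\eta\|\le1/2$ by (7). The signed measure $\xi-\eta$ therefore still defines an RKHS, with kernel $\tilde C$ satisfying $|\tilde C|\le2K(0)$. By (2),
$$\int(u_{\xi-\eta}-u)\,d\zeta=T(\eta,\zeta)+O(\|\eta\|_{-s}^2\|\zeta\|_{-s}).$$
By (7) and the choice of $\gamma$, the function $r=u-u_{\xi-\eta}+\tau G\eta$ satisfies the last bound in (10).

The measure $\mu=(\xi-\eta)/V$ vanishes on $U(y,\ell)$. The resolvent identity gives
$$\tilde C(x,x)=K(0)-\int K(x-z)^2d\mu(z)+\iint K(x-z)\tilde C(z,z')K(z'-x)\,d\mu(z)\,d\mu(z').$$
Differentiating shows that $u_{\xi-\eta}$ satisfies the derivative bounds in (10). So do $G\sigma$ and $G(\xi-\xi^\circ)$, whose sources also lie outside the ball. This proves (10).

For the last assertion, write $u=S'-\tau G\xi^\circ+r$, where $S'$ obeys the same bounds as $S$. The Taylor remainder of $S'$ on the cube is $O(h^{-C+\gamma(N+1)})$, which is $O(\rho^{2s})$ for large $N$. By duality and (5), $r$ is within $O(h^\gamma\rho^{2s})$ of $\mathcal P_N$.

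Decompose the kernel of $G$ dyadically in frequency as $\sum_{t=2^{-i}\le1}G_t$, where
$$|\partial^\beta G_t(x)|\lesssim t^{2\nu-|\beta|}(1+|x|/t)^{-d-1}.$$
Flatness gives $|\partial^\beta G_t*\xi^\circ|\lesssim t^{2\nu-|\beta|}\max(t,\rho)^d$. If $N+1>2s$, the distance from $G\xi^\circ$ to $\mathcal P_N$ is thus at most a constant times
$$\sum_{t\le\rho}t^{2\nu}\rho^d+\sum_{t>\rho}t^{2s}(\rho/t)^{N+1}\lesssim\rho^{2s}.\qquad\square$$

We now use exact optimality, taking account of integrality and the set-up cost.

**Lemma 5** Assume the hypothesis of Lemma 4 and $\rho\ge A\rho_*$, with $M$ and $A$ large enough. Let $Q$ be the closed cube of side $3\rho$ centered at $y$. Then there is $P_Q\in\mathcal P_N$ such that
$$P_Q\ge u\ \text{ on }Q,\qquad\int_Q(P_Q-u)\,d\xi\lesssim\theta\rho^{2s+d}.$$
The implied constant does not depend on $A$.

*Proof.* By the Hahn–Banach theorem, the infimum of $\int_QP\,d\xi$ over majorants $P\in\mathcal P_N$ of $u$ on $Q$ equals the supremum of $\int u\,d\xi'$ over measures $\xi'\ge0$ on $Q$ with the same $\mathcal P_N$-moments as $\xi|_Q$. It suffices to bound
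$$\Gamma=\int u\,d(\xi'-\xi|_Q)$$
for each such $\xi'$. By Carathéodory's theorem, we may assume that $\xi'$ has at most $D=\dim\mathcal P_N+2$ atoms.

*Rounding.* Write $\theta(\xi'-\xi|_Q)=w\sum_iz_i\delta_{y_i}$. Consider vectors $z'$ with $\lfloor z_i\rfloor\le z_i'\le\lceil z_i\rceil$ that preserve the $\mathcal P_N$-moments, the integral of $u$, and $\sum_i\operatorname{sign}(z_i)z_i'$. They form a nonempty polytope, and an extreme point has at most $D$ nonintegral coordinates.

Let $\zeta_1$ be the measure given by an extreme point. It annihilates $\mathcal P_N$ and satisfies $\int u\,d\zeta_1=\theta\Gamma$ and $|\zeta_1|\lesssim\theta\rho^d$. Round its nonintegral coordinates up or down, keeping the total mass zero. Adding the result to $\xi$ gives nonnegative integer counts. The error in the integral of $P\in\mathcal P_N$ is at most $Dw\sup_Q|P|$, and it vanishes for constants.

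*Correcting the moments.* Divide $Q$ into $n=(3M)^d$ equal subcubes. By flatness and (9), each still contains a run when $A$ is large. Choose one run $x_j$ in each. In coordinates in which $Q$ is the unit cube, associate with $P'\in\mathcal P_N/\mathbb R$ the functional
$$P\longmapsto\frac1n\sum_j\big[P(x_j+\nabla P'(x_j))-P(x_j)\big],\qquad P\in\mathcal P_N/\mathbb R.$$
The derivative at $P'=0$ is $n^{-1}\sum_j\nabla P(x_j)\cdot\nabla P'(x_j)$. As $M\to\infty$, it converges, uniformly in the chosen runs, to the positive definite form $\int_Q\nabla P\cdot\nabla P'$. Second derivatives are bounded near zero independently of $M$.

By the inverse function theorem, the range of this map contains a ball about zero whose radius does not depend on $M$. The error to be canceled has norm $O(D/n)$. For large $M$ we can therefore cancel it exactly, by moving these $n$ runs within the doubled cube.

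*Comparing designs.* Let $\zeta_2$ be the total change. It annihilates $\mathcal P_N$, and $|\zeta_2-\zeta_1|\lesssim w$. Lemma 4, (5), and (9) give
$$\int u\,d\zeta_2=\theta\Gamma+O(w\rho^{2s}),\qquad\|\zeta_2\|_{-s}^2\lesssim\theta^2\rho^{2s+d}.$$
The number of runs is unchanged, and $O(1)$ new points have been opened. If $c>0$, pay for them by deleting $O(1)$ runs in the doubled cube. This changes both the integral and the norm by $O(w)$. The resulting design is feasible, so optimality, (3), (7), and (9) give $\theta\Gamma\lesssim\theta^2\rho^{2s+d}$. □

Lemmas 4 and 5 together allow flatness to pass from one scale to the next.

**Lemma 6** If $A$ is large enough, $\xi$ is $\rho$-flat on $U(y_0,1/4)$ for some $\rho\in[A\rho_*,4A\rho_*]$.

*Proof.* Fix a smooth even function $0\le\Pi\le1$ that vanishes for $|\omega|\le1$ and equals one for $|\omega|\ge2$. Let $\Pi_\rho$ be the Fourier multiplier with symbol $\Pi(\rho\omega)$. Define a smoothed density and a high-frequency potential by
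$$p_\rho=(1-\Pi_\rho^2)\xi,\qquad g_\rho=G^{1/2}\Pi_\rho\xi .$$
Put $\rho_j=4^{-j}\rho_0$, with corresponding $\ell_j$ and $\theta_j$. Let $r_0=1/2$ and $r_{j+1}=r_j-4\ell_{j+1}$, so that every $r_j$ exceeds $1/3$. Set
$$a_j^2=\sup_{|y-y_0|\le r_j}\ \rho_j^{-2s}(\Lambda\rho_j)^{-d}\int_{U(y,\Lambda\rho_j)}g_{\rho_j}^2 .$$

*Step 1: small $a_j$ imply flatness.* The kernels defining $p_{\rho_0}$ and $g_{\rho_0}$ decay rapidly beyond distance $\rho_0$. Part 1 of Lemma 3 therefore gives $a_0\lesssim h^{\kappa/2}$, and $|p_{\rho_0}-\bar p|\lesssim h^{\kappa/2}$ on $U(y_0,1/2)$.

Since $\xi-p_\rho=\Pi_\rho G^{-1/2}g_\rho$, every fixed Schwartz function $f$ satisfies
$$\rho_j^{-d}\Big|\int f\Big(\frac{x-y}{\rho_j}\Big)\,d(\xi-p_{\rho_j})(x)\Big|\le C_{f,\Lambda}\,a_j+O(h^\infty)\tag{11}$$
whenever $|y-y_0|\le r_j-\ell_{j+1}$. The identity $p_{\rho/4}-p_\rho=(1-\Pi_{\rho/4}^2)(\xi-p_\rho)$ shows that the increments $p_{\rho_{j+1}}-p_{\rho_j}$ obey the same bound.

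Consequently there is $a_*>0$, independent of $A$, with the following property. If $\sum_{i\le j}a_i\le a_*$, then on $U(y_0,r_j-\ell_{j+1})$ both $p_{\rho_j}$ and $p_{\rho_{j+1}}$ are within $\bar p/4$ of $\bar p$, and $\xi$ is $\rho_{j+1}$-flat. For flatness, apply (11) to smooth functions above and below the indicator of a cube.

We shall prove that, whenever $\sum_{i\le j}a_i\le a_*$ and $\rho_{j+1}\ge A\rho_*$,
$$a_{j+1}^2\le\tfrac14a_j^2+C(\theta_{j+1}+h^\gamma),\tag{12}$$
with $C$ independent of $A$. Taking square roots and summing then gives
$$\sum_{i\le j+1}a_i\lesssim h^{\kappa/2}+A^{-d/4}+h^{\gamma/2}\log(1/h).$$
This is below $a_*$ for large $A$ and $B$. The lemma thus follows from (12) by induction.

*Step 2: testing optimality.* Write $\rho,\ell,\theta$ for the values at index $j+1$, and fix $y$ with $|y-y_0|\le r_{j+1}$. Choose a real Schwartz function $\vartheta_0$ with Fourier support in the unit ball and $\vartheta_0\ge1$ on $U(0,1)$. For $\Lambda\ge4$, put
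$$\vartheta(x)=\vartheta_0\Big(\frac{x-y}{\Lambda\rho}\Big),\qquad\zeta=\vartheta^2(p_\rho-\xi)=-\vartheta^2\Pi_\rho^2\xi .$$
The Fourier transform of $\zeta$ vanishes on $|\omega|<1/(2\rho)$, so $\zeta$ annihilates all polynomials. Constants in this step may depend on $\Lambda$. By Step 1,
$$\int(1+|x-y|/\rho)^{N+1}\,d|\zeta|\lesssim\rho^d,$$
and the part of this integral outside $U(y,\ell/2)$ is $O(h^\infty)$. The spectral gap and the bound $|\hat\zeta|\le|\zeta|$ give $\|\zeta\|_{-s}\lesssim\rho^{\nu+d}$.

Apply Lemma 5 to the cubes centered at the points of $(y+\rho\mathbb Z^d)\cap U(y,\ell)$. For neighboring cubes,
$$\int_{Q\cap Q'}|P_Q-P_{Q'}|\,d\xi\lesssim\theta\rho^{2s+d}.$$
For large $M$, Markov's inequality shows that a member of $\mathcal P_N$ exceeds half its maximum modulus on some subcube of side $\rho/M$. Flatness therefore gives $\sup_{Q\cap Q'}|P_Q-P_{Q'}|\lesssim\theta\rho^{2s}$. If $P_0$ belongs to the central cube, summing along chains of neighbors gives
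$$|P_Q(x)-P_0(x)|\lesssim\theta\rho^{2s}(1+|x-y|/\rho)^{N+1},\qquad x\in Q.$$

On each lattice cell, $(u-P_Q)\vartheta^2p_\rho\le0$, while Lemma 5 bounds $\int(P_Q-u)\vartheta^2d\xi$ by $O(\theta\rho^{2s+d})\sup_Q\vartheta^2$. Sum over the cells and use $\int P_0\,d\zeta=0$. The region outside $U(y,\ell/2)$ is negligible, since $u\lesssim h^{-2\nu}$ everywhere and $P_0=O(1)$ on the central cube. We obtain $\int u\,d\zeta\lesssim\theta\rho^{2s+d}$.

Now insert (10). After subtracting its Taylor polynomial, $S$ contributes $O(h\rho^{2s+d})$ if $N$ is large. The remainder $r$ contributes $O(h^\gamma\rho^{2s+d})$. Hence
$$-\int G\xi\,d\zeta\le C_\Lambda(\theta+h^\gamma)\rho^{2s+d}.\tag{13}$$

*Step 3: the left side of (13) controls $a_{j+1}$.* Constants in this step do not depend on $\Lambda$. Put $Z_+=\Pi_\rho G^{-1/2}$ and $Z_-=\Pi_{4\rho}G^{1/2}$. Since $\Pi_{4\rho}=1$ on the spectrum of $\zeta$,
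$$-\int G\xi\,d\zeta=\langle\vartheta Z_+g_\rho,\ \vartheta Z_-g_{4\rho}\rangle,\qquad Z_+Z_-=\Pi_\rho,\qquad\Pi_\rho g_{4\rho}=g_\rho.$$
Let $W(x)=(1+|x-y|^2/(\Lambda\rho)^2)^N$. In coordinates in which $\rho=1$, a multiplier $Z$ whose symbol satisfies $|\partial^\beta Z(\omega)|\lesssim(1+|\omega|)^{t-|\beta|}$ obeys
$$\|[\vartheta,Z]g\|_{-t}\lesssim\Lambda^{-1}\|g/W\|_0.\tag{14}$$
Indeed, since $W$ is a polynomial, Leibniz's rule gives the finite expansion
$$[\vartheta,Z]W=[\vartheta W,Z]+\sum_{\beta\ne0}c_\beta\,\vartheta\,(\partial^\beta W)\,(\partial^\beta Z)(D).$$
Each $\vartheta\,\partial^\beta W$ is $\Lambda^{-|\beta|}$ times a fixed Schwartz function of $(x-y)/\Lambda$. The first commutator is $O(\Lambda^{-1})$ from $L^2$ to $H^{-t}$, by the mean value theorem for the symbol and Young's inequality. This proves (14).

After the dilation, $\rho^sZ_+$, $\rho^{-s}Z_-$, and $\Pi_\rho$ satisfy these symbol bounds with $t=s,-s,0$, uniformly in $\rho$. Also $\|g_\rho/W\|_0\lesssim\|g_{4\rho}/W\|_0$, because $1-\Pi_\rho$ is convolution with a Schwartz function. Three applications of (14) give
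$$-\int G\xi\,d\zeta=\|\vartheta g_\rho\|_0^2+O(\Lambda^{-1})\|g_{4\rho}/W\|_0^2.$$
Cover $U(y,\ell)$ by balls of radius $4\Lambda\rho$. Outside it, use $W^{-1}\le(\Lambda h^\gamma)^{2N}$ and $\|g_{4\rho}\|_0\lesssim|\xi|\le h^{-d}$. For large $N$ and $B$, this yields
$$\|g_{4\rho}/W\|_0^2\lesssim\rho^{2s}(\Lambda\rho)^d(a_j^2+h).$$
Combining the last two displays with (13), and choosing $\Lambda$ large, proves (12). □

We return to the original units to state the first main result.

**Theorem 1** Suppose that Assumption 1 holds. Put $k_*=B$ if $c=0$, and $k_*=B^{d/(\nu+d)}$ if $c>0$. There are constants $C,\kappa'>0$ such that, for all large $B$, every optimal design has the following properties.

1. Its number of distinct points satisfies $C^{-1}k_*\le k\le Ck_*$.
2. There is a set $\mathcal G\subset\mathcal X$ of volume at least $1-CB^{-\kappa'}$ that receives at least $B-CB^{1-\kappa'}$ runs. Every design point in $\mathcal G$ has $n_i\le CB/k_*$, and every point of $\mathcal G$ is within $Ck_*^{-1/d}$ of a design point.
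3. If $c=0$ and $\nu\le1$, no interior design point is replicated, and $k=(1-o(1))B$.

Moreover, the empirical distribution of the runs converges weakly to the density proportional to $V^{-d/(2\nu)}$.

*Proof.* Work in the dilated units, and note that $h\rho_*=k_*^{-1/d}$.

*Part 2.* Let $\mathcal G$ be the union of the balls $U(y_0,1/8)$ over good $y_0$. Take a smooth probability density $\psi$ supported in $U(0,1/8)$. Lemma 3 gives $\psi*\xi=p+O(h^\kappa)$ on the good set. Integrating over that set yields
$$\xi(\mathcal G)\ge h^{-d}(1-h^+).$$
As $|\xi|\le h^{-d}$, we also obtain $\|\psi*\xi-p1_\Omega\|_{L^1}\le h^{-d}h^+$, which gives the weak convergence.

By Lemma 6, every point of $\mathcal G$ is the center of a cube of side $\asymp\rho_*$ containing $\asymp\rho_*^d/w=B/k_*$ runs. This proves Part 2, and with it the lower bound in Part 1.

*The upper bound in Part 1.* This is trivial if $c=0$, so let $c>0$. Fix a design point $x_*\in\mathcal G$, for which $u(x_*)\asymp1$. Moving a run from $x_*$ to another design point $x$ gives a determinant of at least $(1-wu(x_*))(1+wu(x))$ in (2). By optimality, $u\lesssim1$ at all design points.

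We claim that a cube $Q$ of side $t\le1$ with $\xi(Q)t^\nu\le\sqrt w$ contains $O(1)$ design points. By Carathéodory's theorem, replace $\xi|_Q$ with a nonnegative measure on $D=O(1)$ of its points. Do so while preserving the integrals of $1$, of $u$, and of $P/V$ for all $P$ of degree at most $2\nu$. Call the change $\eta$.

By Lemma 1, $\sqrt{V(x)}\,\phi_x$ is within $O(t^\nu)$ on $Q$ of an $\mathcal H_\xi$-valued polynomial of degree at most $\nu$. The tensor square of this polynomial, divided by $V$, integrates to zero against $\eta$. Since $\|\phi_x\|_\xi\lesssim1$ at design points,
$$\int u\,d\eta=0,\qquad T(\eta,\eta)\lesssim\xi(Q)^2t^{2\nu}\le w.$$

Add $L$ runs at $x_*$, and round all counts up. By (3), $F$ increases by at least
$$Lwu(x_*)-C(\sqrt w+Lw)^2,$$
which is positive for a large constant $L$ and large $B$. The new design has at most $D+L$ additional runs and at most $D+1$ points in $Q$. It would be feasible if $Q$ had contained more than $D+1+(D+L)/c$ points. This proves the claim.

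Following Birman and Solomyak (1967), start from a tiling by cubes of side in $[1/2,1]$ and subdivide dyadically whenever $\xi(Q)t^\nu>\sqrt w$. At side $t$, at most $h^{-d}\min\{t^{-d},t^\nu/\sqrt w\}$ cubes are subdivided. The two bounds agree at $t=\rho_*$. The final partition therefore has $O(h^{-d}\rho_*^{-d})=O(k_*)$ cubes, each with $O(1)$ design points.

*Part 3.* Suppose that an interior point $x$ has $n\ge2$ runs. Let $C'$ be the posterior covariance given the other design points. Then $C'-K$ is smooth near $(x,x)$, and $C'(x,x)>0$.

Move one run to $x+te_1$, where $e_1$ is a unit vector. Up to a constant factor, $e^F$ becomes
$$H(t)=\big(1+b\,C'(x,x)\big)\big(1+b_t\,C'(x+te_1,x+te_1)\big)-b\,b_t\,C'(x,x+te_1)^2,$$
where $b=w(n-1)/V(x)$ and $b_t=w/V(x+te_1)$. Separating the smooth terms gives, as $t\to0$,
$$H(t)+H(-t)-2H(0)=\big(4b\,b_0C'(x,x)+o(1)\big)\big(K(0)-K(te_1)\big)+O(t^2).$$
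For $\nu\le1$, the spectral density has infinite second moment, so $(K(0)-K(te_1))/t^2\to\infty$. One of the two moves thus increases $F$, a contradiction. Part 2 then gives $k=(1-o(1))B$, since $\mathcal G$ lies in the interior. □

**Remark 1** The grid design in the proof of Lemma 3 has polynomially many replications per point, yet its information gain is within a factor $1-o(1)$ of the optimum. Theorem 1 therefore describes structure that the leading term of $F$ cannot detect. No assumption on the eigenfunctions of $K$ has been used.

We next turn to the squared exponential kernel. Recall that $J=\log B/\log\log B$.

**Theorem 2** Let $K$ be a squared exponential kernel, and let $V$ be a polynomial that is positive on $\mathcal X$. Uniformly over optimal designs, the following hold as $B\to\infty$.

1. If $c>0$, then $k\asymp J^d$. This part only requires $V$ to be continuous and positive.
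2. If $d=1$ and $c=0$, then $(1-o(1))J\le k\le(2+o(1))J$. The number of points with $n_i\ge2$ is $(1+o(1))J$.
3. For all $d$ and $c\ge0$, every fixed cube in $\mathcal X$ contains a ball of radius $\gtrsim1/J$ with no design point.

*Proof.* After an affine change of variables and a rescaling of $V$, take $\mathcal X=[-a,a]^d$ and $K(x,x')=e^{-|x-x'|^2/2}$. The functions $e_\beta(x)=x^\beta e^{-|x|^2/2}/\sqrt{\beta!}$ form an orthonormal basis of the RKHS (Steinwart et al. 2006), and
$$\sum_{|\beta|\ge j}e_\beta(x)^2\le|x|^{2j}/j!.\tag{15}$$
In this basis, $F=\log\det(I+\mathbf A)$, where $\mathbf A_{\beta\beta'}=\sum_in_ie_\beta(x_i)e_{\beta'}(x_i)/V(x_i)$.

*Lower bounds on $k$.* On $m$ equally spaced points of $[-a,a]$, retain the first $m$ terms of the one-dimensional kernel. The Vandermonde formula bounds the log determinant of the kernel matrix below by $-\frac12m^2\log m-O(m^2)$. Equal allocation on the product grid, with $m=\lfloor J/d\rfloor$, then shows that an optimal design has
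$$F\ge m^d\big(\log B-\tfrac d2m\log m-O(m)\big)=\big(\tfrac12+o(1)\big)(J/d)^d\log B.\tag{16}$$
Hadamard's inequality gives $F\le k\log(1+CB)$. Hence $k\gtrsim J^d$.

For $d=1$, (15) and the min–max principle bound the $(j+1)$th eigenvalue of $\mathbf A$ by $CBa^{2j}/j!$. A design on $tJ$ points, with $t\le1$, therefore satisfies
$$F\le\sum_{0\le j<tJ}\log(1+CBa^{2j}/j!)\le\big(t-t^2/2+o(1)\big)J\log B.\tag{17}$$
Comparison with (16) gives $k\ge(1-o(1))J$.

*Part 1.* Take $q=\lceil8J\rceil$. The constant function and the functions $e_\beta e_{\beta'}/V$ with $|\beta|,|\beta'|\le q$ span a space of dimension $D\lesssim J^d$. Carathéodory's theorem preserves their integrals using nonnegative weights on at most $D$ design points. By (15), this changes $\mathbf A$ by at most $B^{-3+o(1)}$ in trace norm, and it changes $F$ by no more.

Round the weights up and add one run. If $ck\ge(1+c)(D+1)$, the new design is feasible. The last run gains $\log(1+u)\gtrsim1/B$, as one sees by taking $f=K(\cdot,x)$ in
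$$C_\xi(x,x)=\sup_ff(x)^2/\|f\|_\xi^2.\tag{18}$$
This contradicts optimality, so $k\lesssim J^d$.

*An entire function that vanishes at the design points.* Let $v(x)=C_\xi(x,x)$. Moving an interior design point together with all its runs shows that $\nabla u(x_i)=0$. Thus each function $Y=V\partial_jv-v\partial_jV$ vanishes at every interior design point.

The function $v$ is the quadratic form of the contraction $(I+\mathbf A)^{-1}$ at the vector $(e_\beta(x))_\beta$. It extends to an entire function with $|v(z)|\le e^{2|z|^2}$, so $|Y(z)|\lesssim e^{3|z|^2}$.

We also need a lower bound on $Y$. By (15),
$$\sum_in_iu(x_i)=\operatorname{tr}\big(\mathbf A(I+\mathbf A)^{-1}\big)\le\sum_\beta\min(1,\mathbf A_{\beta\beta})\lesssim J^d .$$
An optimal design has at least $(B-1)/(1+c)$ runs, so $u\lesssim J^d/B$ at some design point.

Choose $a'>a$ such that $V>0$ on $\mathcal X'=[-a',a']^d$. Insert $f=x_1^me^{-|x|^2/2}$, with $m=\lfloor J/2\rfloor$, in (18). Since $\|f\|_K^2=m!\le\sqrt B$,
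$$u(a',0,\dots,0)\gtrsim(a'/a)^{2m}/B\gg J^d/B.$$
Hence, for some coordinate $j$ and some $x^\sharp\in\mathcal X'$, we have $|Y(x^\sharp)|\gtrsim1/B$.

*Part 2.* Suppose that $Y$ has $q$ zeros in $[-a,a]$, counted with multiplicity. Divide them out and apply the maximum principle on $|z|=\sqrt q$. For large $q$,
$$B^{-1}\lesssim|Y(x^\sharp)|\le\exp\big(-\tfrac12q\log q+O(q)\big).$$
Thus $k\le q+2\le(2+o(1))J$.

At a replicated interior point, move two runs by $t$ in opposite directions. By (3), $F$ changes by $u''t^2+O(t^4)$, so $u''\le0$. Such a point is either a simple downward zero of $Y$ or a multiple zero. Consecutive simple downward zeros are separated by an upward sign change, which is either a further zero or a replicated point of multiplicity at least three. Therefore $n$ replicated interior points account for at least $2n-1$ zeros, and $n\le(1+o(1))J$.

Deleting all unreplicated points lowers $F$ by only $O(J)$. So (16) and (17) give the matching lower bound on $n$.

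*Part 3.* Let $P$ be the Taylor polynomial of $Y$ of degree $q=\lceil3J\rceil$. Cauchy's estimates give $|Y-P|\le B^{-3/2+o(1)}$ on $\mathcal X'$. Use coordinates in which the given cube is $Q=[-1,1]^d$, and put $m_P=\sup_{Q/2}|P|$.

Chebyshev's growth inequality, applied in each coordinate, gives $\sup_{\mathcal X'}|P|\le C^qm_P$. In particular $m_P\ge B^{-1-o(1)}$. Set
$$P^*(x)=P(x)\prod_i(1-x_i^2)^q .$$
The maximum of $|P^*|$ on $Q$ is at least $(3/4)^{dq}m_P$. At a maximizer, $\prod_i(1-x_i^2)$ is therefore bounded below by a positive constant.

By Bernstein's inequality, $|P^*|$ stays above half its maximum on a ball of radius $\gtrsim1/q$ inside $Q$. On that ball $|P|\ge B^{-1-o(1)}>|Y-P|$. Hence $Y$ has no zero there, and the ball contains no design point. □

Finally, we relate optimality to information consistency. Let $p_0$ be the law of the $k$ sample means under $f_0$, and let $p_{gp}$ be their law under the SK prior. Information consistency means that the Kullback–Leibler divergence $D[p_0,p_{gp}]$ is $o(k)$.

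**Corollary 3** Let $f_0$ belong to the RKHS of $K$. Under Assumption 1, every sequence of optimal designs is information consistent. In the settings of Parts 1 and 2 of Theorem 2, every sequence of optimal designs has $k^{-1}D[p_0,p_{gp}]\gtrsim\log B$.

*Proof.* With $\mathbf f_0=(f_0(x_i))_i$, the formula for Gaussian divergence gives
$$2D[p_0,p_{gp}]=F-\operatorname{tr}\big(\Sigma_f(\Sigma_f+\Sigma_\varepsilon)^{-1}\big)+\mathbf f_0^\top(\Sigma_f+\Sigma_\varepsilon)^{-1}\mathbf f_0.$$
Thus $F-k\le2D[p_0,p_{gp}]\le F+\|f_0\|_K^2$. The squared exponential case follows from (16) and Theorem 2.

For a Matérn kernel, (3) and (8) give $F(\xi)\le F(\xi_0)+O(h^{-d})$. Since $u_{t\xi_0}\lesssim\min(t^{-1},h^{-2\nu})$ on $\Omega$,
$$F(\xi_0)=\int_0^1\!\!\int u_{t\xi_0}\,d\xi_0\,dt\lesssim B^{d/(2\nu+d)}\log B.$$
This is $o(k)$ by Theorem 1. □

**Remark 2** For kernels with exponential eigendecay, the consistency theorem of Zhang and Chen (2021) assumes that the budget grows polynomially in $k$. The optimal designs in Parts 1 and 2 of Theorem 2 violate this assumption. Corollary 3 shows that in these settings no design sequence is both information consistent and optimal.

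## 4 CONCLUSIONS

In this paper, we determined the order of the number of distinct points in exactly optimal SK designs. For every Matérn kernel, optimal designs are dense and shallow when new points are free. With a fixed set-up cost, their average number of replications has order $B^{\nu/(\nu+d)}$. For the squared exponential kernel, the number of points is only polylogarithmic when there is a set-up cost, and in one dimension even when there is none.

Some questions remain open. For Matérn kernels with $\nu>1$ and $c=0$, we bounded the replication counts on $\mathcal G$ by a constant but did not show that the constant is one. For the squared exponential kernel with $c=0$ and $d\ge2$, we proved that optimal designs leave holes of radius at least of order $1/J$, but we did not determine $k$. Our analysis also concerns the information criterion with known $K$ and $V$. Extensions to the integrated mean squared error and to estimated variances would be of interest.

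## REFERENCES

Ankenman, B., B. L. Nelson, and J. Staum. 2010. "Stochastic Kriging for Simulation Metamodeling". *Operations Research* 58:371–382.

Baldi Antognini, A., and M. Zagoraiou. 2010. "Exact Optimal Designs for Computer Experiments via Kriging Metamodelling". *Journal of Statistical Planning and Inference* 140:2607–2617.

Beck, J., and T. Fiala. 1981. "'Integer-Making' Theorems". *Discrete Applied Mathematics* 3:1–8.

Binois, M., J. Huang, R. B. Gramacy, and M. Ludkovski. 2019. "Replication or Exploration? Sequential Design for Stochastic Simulation Experiments". *Technometrics* 61:7–23.

Binois, M., and J. Larson. 2025. "Adaptive Replication Strategies in Trust-Region-Based Bayesian Optimization of Stochastic Functions". arXiv:2504.20527.

Birman, M. Sh., and M. Z. Solomyak. 1967. "Piecewise-Polynomial Approximations of Functions of the Classes $W_p^\alpha$". *Mathematics of the USSR-Sbornik* 2:295–317.

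Dytso, A., S. Yagli, H. V. Poor, and S. Shamai. 2020. "The Capacity Achieving Distribution for the Amplitude Constrained Additive Gaussian Channel: An Upper Bound on the Number of Mass Points". *IEEE Transactions on Information Theory* 66:2006–2022.

Kiefer, J., and J. Wolfowitz. 1960. "The Equivalence of Two Extremum Problems". *Canadian Journal of Mathematics* 12:363–366.

Rota Nodari, S., and S. Serfaty. 2015. "Renormalized Energy Equidistribution and Local Charge Balance in 2D Coulomb Systems". *International Mathematics Research Notices* 2015:3035–3093.

Seymour, P. D., and T. Zaslavsky. 1984. "Averaging Sets: A Generalization of Mean Values and Spherical Designs". *Advances in Mathematics* 52:213–240.

Shewry, M. C., and H. P. Wynn. 1987. "Maximum Entropy Sampling". *Journal of Applied Statistics* 14:165–170.

Smith, J. G. 1971. "The Information Capacity of Amplitude- and Variance-Constrained Scalar Gaussian Channels". *Information and Control* 18:203–219.

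Srinivas, N., A. Krause, S. Kakade, and M. Seeger. 2010. "Gaussian Process Optimization in the Bandit Setting: No Regret and Experimental Design". In *Proceedings of the 27th International Conference on Machine Learning*, 1015–1022.

Steinwart, I., D. Hush, and C. Scovel. 2006. "An Explicit Description of the Reproducing Kernel Hilbert Spaces of Gaussian RBF Kernels". *IEEE Transactions on Information Theory* 52:4635–4643.

Vakili, S., K. Khezeli, and V. Picheny. 2021. "On Information Gain and Regret Bounds in Gaussian Process Bandits". In *Proceedings of the 24th International Conference on Artificial Intelligence and Statistics*, 82–90.

Wang, W., and X. Chen. 2018. "An Adaptive Two-stage Dual Metamodeling Approach for Stochastic Simulation Experiments". *IISE Transactions* 50:820–836.

Wang, W., and B. Haaland. 2019. "Controlling Sources of Inaccuracy in Stochastic Kriging". *Technometrics* 61:309–321.

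Zhang, Y., and X. Chen. 2021. "Information Consistency of Stochastic Kriging and Its Implications". In *Proceedings of the 2021 Winter Simulation Conference*, edited by S. Kim, B. Feng, K. Smith, S. Masoud, Z. Zheng, C. Szabo, and M. Loper.
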